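\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ESD}{ESD}

\begin{document}
\title[Sparse-to-dense rate for inhomogeneous random graphs]{The optimal sparse-to-dense rate for limiting spectra of inhomogeneous random graphs}
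\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_\lambda$ be the limiting spectral distribution of the inhomogeneous Erd\H{o}s--R\'enyi graph with a bounded continuous kernel $f$ and sparsity parameter $\lambda$. Avena, Hazra and Malhotra proved that $\mu_\lambda$ tends weakly to an operator-valued semicircle law $\mu_f$ as $\lambda\to\infty$, and asked how close the two measures are. We show that their distribution functions differ at every $E\ne0$ by at most $C/(\lambda E^2)$, where $C$ is an absolute constant. The same bound holds for the limiting trees of all integrable kernels. If $f$ is bounded, and bounded away from zero on the diagonal blocks of a finite partition, then the Kolmogorov and Wasserstein distances are of exact order $1/\lambda$. In the worst case over all kernels, the factor $E^{-2}$ is optimal and the Wasserstein distance is of order $\lambda^{-1/2}$. The proof counts eigenvalues through the Bethe free energy of a tree with a random complex potential, and uses no stability estimate for the equation defining $\mu_f$.
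\end{abstract}
\keywords{inhomogeneous random graph, empirical spectral distribution, rate of convergence, operator-valued semicircle law}
\subjclass[2020]{05C80, 60B20, 60B10, 46L54}
\maketitle

\section{\bf Introduction}
In the inhomogeneous Erd\H{o}s--R\'enyi graph of \citet{BJR}, each vertex has a type, and the probability of an edge depends on the types of its endpoints. We take the types to be deterministic weights $w_1,\dots,w_N$, and join $i$ and $j$ with probability
\begin{equation}\label{eq:p}
p_{ij}=\varepsilon_Nf(w_i,w_j)\wedge1 .
\end{equation}
The spectrum of the scaled adjacency matrix has two regimes. When $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, its empirical distribution converges to an operator-valued semicircle law $\mu_f$ \citep{CHHS,Zhu}. This law is described by a quadratic vector equation, which was studied in depth by \citet{AEK}. When $N\varepsilon_N\to\lambda<\infty$, the limit $\mu_\lambda$ is the mean spectral measure of a random tree \citep{KSV,BL}. It is much less explicit, and has a dense set of atoms already for $f\equiv1$. One would therefore like to know the error made in replacing $\mu_\lambda$ by $\mu_f$.

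For the homogeneous graph, \citet{JL} proved that $\mu_\lambda$ converges weakly to the semicircle law as $\lambda\to\infty$. A formal expansion in $1/\lambda$ goes back to \citet{RB}. It was established for each fixed moment by \citet{EM} and carried further by \citet{HP}. \citet{AB} showed that the mass of the absolutely continuous part tends to one. For homogeneous graphs whose degrees grow with $N$ there are also local laws, such as those of \citet{EKYY} and \citet{HK}. The inverse degree appears in error bounds of this kind, but they do not apply at a fixed $\lambda$.

The closest work to ours is that of \citet{AHM}. For bounded continuous $f$, their main theorem identifies the moments of $\mu_\lambda$ and shows that $\mu_\lambda\Rightarrow\mu_f$. They leave open the problem of estimating the distance between the two measures, including the case $f\equiv1$. They also point out that the Berry--Esseen bounds of \citet{BM}, which give a L\'evy distance $O(n^{-1/14})$ for $n$ operator-valued free summands, do not apply directly.

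There are two obstacles to a sharp estimate. An error of order $1/\lambda$ in the distribution function calls for resolvents at distance $1/\lambda$ from the real axis, where their entries on the tree can be very large. Moreover, the quadratic vector equation becomes unstable at edges and cusps. Its stability theory in \citet{AEK} assumes a primitive kernel and a bounded solution, and a general $f$ has neither property.

\medskip
{\bf Brief summary of the results.} Theorem \ref{thm:main} bounds the difference of the distribution functions of $\mu_\lambda$ and $\mu_f$ at $E$ by
\[
\frac{C}{\lambda(E^2+\delta_f)} .
\]
Here $C$ is absolute, $f$ is any integrable kernel, and $\delta_f\ge\inf f$ measures the positivity of $f$ near the diagonal. The rate is thus $1/\lambda$ at every non-zero energy, including edges and cusps, and it is uniform in $E$ when $\delta_f>0$. Theorem \ref{thm:lower} shows that the Kolmogorov distance is at least of order $1/\lambda$ for every non-zero bounded kernel, and that the factor $E^{-2}$ is optimal in the worst case. When $\delta_f=0$, the Kolmogorov distance can exceed any prescribed rate. Throughout, the limit $N\to\infty$ is taken first; we do not give a rate in $N$.

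\medskip
{\bf Outline.} Section \ref{sec:main} contains the model, the results and examples. In Section \ref{sec:upper} we prove the upper bound. We do not estimate the resolvent of the adjacency operator. We construct a complex potential for which the Green function of the tree can be controlled, and show that this potential changes the eigenvalue count very little. Section \ref{sec:lower} proves the lower bounds. The Appendix collects the facts about unimodular trees that we use.

\section{\bf Setting and Main results}\label{sec:main}
\subsection{\bf Model}
Let $\mathbf M_N$ be the adjacency matrix of the graph with independent edges and probabilities \eqref{eq:p}, and put $\bA_N=\lambda^{-1/2}\mathbf M_N$. We write $\ESD(\bA_N)$ for the empirical distribution of its eigenvalues. The assumptions of \citet{AHM} are the following.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} The function $f:[0,\infty)^2\to[0,\infty)$ is symmetric, bounded and continuous.
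\item\label{A2} $N\varepsilon_N\to\lambda\in(0,\infty)$.
\item\label{A3} The empirical law of $w_1,\dots,w_N$ converges weakly to a probability measure $\mu_w$ on $[0,\infty)$.
\end{enumerate}
We need them only to connect our results with finite graphs. By a \emph{kernel} we mean any symmetric non-negative function $\kappa\in L^1(\mu_w\otimes\mu_w)$. We write
\[
\av h=\int h\,\dd\mu_w,\qquad (S_\kappa h)_x=\int\kappa(x,y)h_y\,\mu_w(\dd y).
\]

Let $T_\kappa$ be the multi-type Poisson tree in which the root $o$ has a type with law $\mu_w$, and the types of the children of a vertex of type $x$ form a Poisson process of intensity $\kappa(x,y)\mu_w(\dd y)$. We use $\prob_x$ and $\E_x$ when the root has type $x$. This tree is unimodular, and its adjacency operator $A$ is essentially self-adjoint (see the Appendix). For any unimodular tree $T$, put
\[
\cN_T(E)=\E\big[\one_{(-\infty,E]}(A)(o,o)\big],
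\]
and abbreviate $\cN_\kappa=\cN_{T_\kappa}$. For a kernel $f$ and $\lambda>0$, let $\mu_\lambda$ be the probability measure with distribution function
\[
F_\lambda(E)=\cN_{\lambda f}(\sqrt\lambda\,E).
\]

The next statement is contained in \citet{AHM}. The description of $\mu_\lambda$ by the tree comes from local weak convergence; see \citet[Theorem 1]{BL} and \citet[Chapter 3]{vdH}.

\begin{fact}[Sparse and dense limits]\label{fact}
Under \ref{A1}--\ref{A3}, $\ESD(\bA_N)\to\mu_\lambda$ weakly in probability. As $\lambda\to\infty$, $\mu_\lambda$ converges weakly to the measure $\mu_f$ given by $\int(E-z)^{-1}\mu_f(\dd E)=\av{m(z)}$ for $z\in\C^+$. Here $m(z)$ is the unique bounded $\C^+$-valued solution of
\begin{equation}\label{eq:qve}
-1/m=z+S_fm .
\end{equation}
\end{fact}

One parameter of $f$ enters our bound. Define
\[
\delta_f=\sup\Big(\sum_{j=1}^k\frac1{c_j}\Big)^{-1},
\]
where the supremum runs over finite measurable partitions $I_1,\dots,I_k$ of $[0,\infty)$ and numbers $c_j>0$ such that $f\ge c_j$ almost everywhere on $I_j\times I_j$. If there are none, set $\delta_f=0$. The trivial partition gives $\delta_f\ge\inf f$. By compactness, $\delta_f>0$ if $\mu_w$ has compact support, $f$ is continuous, and $f(x,x)>0$ on that support.

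\subsection{\bf Main Results}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{theorem}[Rate of convergence]\label{thm:main}
Let $f$ be any kernel. Then $\mu_\lambda$ converges weakly, as $\lambda\to\infty$, to a probability measure $\mu_f$. Its distribution function $F_f$ satisfies
\begin{equation}\label{eq:main}
|F_\lambda(E)-F_f(E)|\le\frac{C}{\lambda(E^2+\delta_f)}
\end{equation}
for all $\lambda>0$ and all $E\in\R$ with $E^2+\delta_f>0$.
\end{theorem}

Under \ref{A1}, the limit is the measure of Fact \ref{fact}. The Kolmogorov distance $d_K$ and the Wasserstein distance $W_1$ are the $L^\infty$ and $L^1$ distances between distribution functions. The left side of \eqref{eq:main} is also at most $1$, so taking the supremum and integrating gives the following.

\begin{corollary}[Distances]\label{cor:dist}
For every kernel, $W_1(\mu_\lambda,\mu_f)\le C\lambda^{-1/2}$. If $\delta_f>0$, then
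\[
d_K(\mu_\lambda,\mu_f)\le\frac C{\lambda\delta_f},\qquad W_1(\mu_\lambda,\mu_f)\le\frac C{\lambda\sqrt{\delta_f}} .
\]
\end{corollary}

\begin{corollary}[Finite graphs]\label{cor:finite}
Assume \ref{A1}--\ref{A3}, and let $E_0\ge0$ satisfy $E_0^2+\delta_f>0$. With probability tending to one as $N\to\infty$,
\[
\sup_{|E|\ge E_0}\big|\ESD(\bA_N)((-\infty,E])-F_f(E)\big|\le\frac C{\lambda(E_0^2+\delta_f)} .
\]
\end{corollary}

Our second theorem gives the corresponding lower bounds.

\begin{theorem}[Optimality]\label{thm:lower}
(a) If $f$ is a kernel with $f\le C_f<\infty$, and $\lambda C_f\ge1$, then
\[
d_K(\mu_\lambda,\mu_f)\ge\frac{c\|f\|_1}{\lambda C_f^2},\qquad W_1(\mu_\lambda,\mu_f)\ge\frac{c\|f\|_1}{\lambda C_f^{3/2}} .
\]
In particular, $W_1(\mu_\lambda,\mu_f)\ge c\lambda^{-1/2}$ for the kernel $f\equiv1/\lambda$.

(b) For all $\lambda,E_0>0$ there is a constant kernel $f$ such that
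\[
\sup_{|E|\ge E_0}|F_\lambda(E)-F_f(E)|\ge c\min\Big\{1,\frac1{\lambda E_0^2}\Big\}.
\]
\end{theorem}

Hence, for each bounded kernel with $\delta_f>0$, both distances are of exact order $1/\lambda$ as $\lambda\to\infty$.

\subsection{\bf Examples}\

{\bf Example 1: Homogeneous graph.} For $f\equiv1$, $\mu_f$ is the semicircle law and $\delta_f\ge1$. Thus $c/\lambda\le d_K(\mu_\lambda,\mu_f)\le C/\lambda$ for all $\lambda\ge1$, and the same holds for $W_1$.

\smallskip
{\bf Example 2: Graphons and block models.} Let $w_i=i/N$, and let $f$ be continuous on $[0,1]^2$ and positive on the diagonal. Both distances are then of exact order $1/\lambda$. This also holds for stochastic block models with finitely many blocks and positive connection rates within each block. The kernel may vanish elsewhere, and $\mu_f$ may have gaps or cusps.

\smallskip
{\bf Example 3: Chung--Lu graph.} Let $\mu_w$ be carried by $(0,1]$, and let $f(x,y)=xy$ there. If the weights are bounded away from zero, the rate is again $1/\lambda$. Otherwise \eqref{eq:main} still holds at each $E\ne0$, but the origin can be exceptional.

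Indeed, at $z=\ii t$ the solution of \eqref{eq:qve} is $m_x=\ii/(t+x\sigma)$, where $\sigma=\int y(t+y\sigma)^{-1}\mu_w(\dd y)$. Since $\sigma(t+\sigma)\ge\int y\,\mu_w(\dd y)$, the number $\sigma$ stays away from zero as $t\downarrow0$. So $\mu_f(\{0\})=\lim_{t\downarrow0}t\av{\Im m}=0$. On the other hand, a root of type $x\le1/\lambda$ is isolated with probability at least $\mathrm e^{-1}$. Therefore
\[
d_K(\mu_\lambda,\mu_f)\ge\tfrac12\mu_\lambda(\{0\})\ge\tfrac1{2\mathrm e}\,\mu_w((0,1/\lambda]),
\]
and the right side can tend to zero arbitrarily slowly.

\section{\bf Cavity approach: Proof of Theorem \ref{thm:main}}\label{sec:upper}
Throughout, $\arg$ and $\log$ denote the principal branches.

\subsection{\bf Counting eigenvalues with a complex potential}
The formula of \citet{Pl} recovers a distribution function at $E$ from its Stieltjes transform $s$, with an error of order $\eta|s(E+\ii\eta)|$. It was applied to random matrices by \citet{ES}. We need a version in which the spectral parameter varies from vertex to vertex. The main term is the imaginary part of the Bethe free energy. We identify it by differentiating along a path, as is customary for locally tree-like models; see for instance \citet{DM}.

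\begin{proposition}[Counting inequality]\label{prop:count}
Let $(T,o)$ be a unimodular marked tree with $\E\deg o<\infty$. Suppose the marks $Z_u\in\C^+$ on vertices and $g_{u\to v}\in\C^+$ on directed edges satisfy
\begin{equation}\label{eq:cavity}
-\frac1{g_{u\to v}}=Z_u+\sum_{w\sim u,\ w\ne v}g_{w\to u}.
\end{equation}
Define $a_u\in\C^+$ and $\Lambda\in\R$ by
\[
-\frac1{a_u}=Z_u+\sum_{v\sim u}g_{v\to u},\qquad
\Lambda=\E\Big[\arg a_o+\frac12\sum_{v\sim o}\arg(1-g_{o\to v}g_{v\to o})\Big].
\]
If $E\in\R$ and $|\Re Z_u-E|\le\Im Z_u$ for all $u$, then
\[
|\pi\cN_T(E)-\Lambda|\le C\,\E\big[|a_o|\Im Z_o\big].
\]
\end{proposition}

\begin{proof}
A product of two points of $\C^+$ is never in $[0,\infty)$, so $1-g_{u\to v}g_{v\to u}$ avoids the branch cut. Note also that $|a_u|\Im Z_u\le1$.

In Steps 1--3 we assume that $\deg u$, $|Z_u|$ and $1/\Im Z_u$ are bounded by a deterministic constant. In exchange we drop the condition on $\Re Z_u$, and prove
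\begin{equation}\label{eq:count}
|\pi\cN_T(E)-\Lambda|\le C\,\E\big[|a_o|\Im Z_o\big]+\pi\epsilon,\qquad
\epsilon=\prob\big(|\Re Z_o-E|>\Im Z_o\big).
\end{equation}
We regard $Z=X+\ii D$ as a diagonal operator, with $X$ and $D$ real. Then $A-Z$ is bounded and invertible.

\emph{Step 1: the marks are Green functions.} Root the tree at $u$. Put $g_u=a_u$, and for $w\ne u$ put $g_w=g_{w\to\hat w}$, where $\hat w$ is the parent of $w$. Define $\varphi(u)=g_u$ and $\varphi(w)=-g_w\varphi(\hat w)$. By \eqref{eq:cavity}, $(A-Z)\varphi=\one_u$ pointwise. Imaginary parts in \eqref{eq:cavity} give
\[
|\varphi(\hat w)|^2\Im g_w=|\varphi(w)|^2\Big(D_w+\sum_{w':\,\hat w'=w}\Im g_{w'}\Big),
\]
also for $w=u$ if we set $\varphi(\hat u)=1$. Summing over a ball and telescoping yields $\sum_wD_w|\varphi(w)|^2\le\Im g_u$. Hence $\varphi\in\ell^2$ and $a_u=(A-Z)^{-1}(u,u)$. By the same argument, $g_{u\to v}$ is this diagonal entry after the edge $uv$ is removed.

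\emph{Step 2: a formula for $\Lambda$.} For $t\ge1$, let $a_u(t)$ and $g_{u\to v}(t)$ be the corresponding Green functions for the potential $X+\ii tD$, and define $\Lambda(t)$ from them. By the Schur complement formula they satisfy the same recursions. They lie in $\C^+$, are uniformly $O(1/t)$, and have uniformly bounded derivatives. Thus $\Lambda(1)=\Lambda$ and $\Lambda(\infty)=\pi/2$. Using $a_u=g_{u\to v}/(1-g_{u\to v}g_{v\to u})$, we find
\begin{align*}
\partial_t\log a_o&=\ii D_oa_o+a_o\sum_{v\sim o}\partial_tg_{v\to o},\\
\partial_t\log(1-g_{o\to v}g_{v\to o})&=-a_o\,\partial_tg_{v\to o}-a_v\,\partial_tg_{o\to v}.
\end{align*}
By unimodularity, the two terms in the last line have the same expectation after summing over $v\sim o$. Hence $\Lambda'(t)=\Re\E[D_oa_o(t)]$.

Let $B=D^{-1/2}(A-X)D^{-1/2}$, and let $\nu$ be its mean spectral measure at the root. Since $A-X-\ii tD=D^{1/2}(B-\ii t)D^{1/2}$,
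\begin{equation}\label{eq:nu}
\E[D_oa_o(t)]=\int\frac{\nu(\dd b)}{b-\ii t}.
\end{equation}
Now $\int_1^\infty b(b^2+t^2)^{-1}\dd t=\arctan b$, and so $\Lambda=\int(\frac\pi2-\arctan b)\,\nu(\dd b)$.

\emph{Step 3: comparison with $\cN_T$.} On the vertices where $|X_u-E|\le D_u$ we have $X_u-D_u\le E\le X_u+D_u$. Also $A-X\mp D=D^{1/2}(B\mp1)D^{1/2}$. Lemma \ref{lem:inertia}, applied with the projection onto these vertices, gives
\[
\nu((-\infty,-1])-\epsilon\le\cN_T(E)\le\nu((-\infty,1])+\epsilon .
\]
For either sign,
\[
\Big|\pi\one_{\{b\le\pm1\}}-\Big(\frac\pi2-\arctan b\Big)+\frac b{1+b^2}\Big|\le\frac C{1+b^2},
\]
because the left side is bounded and is $O(|b|^{-3})$ at infinity. By \eqref{eq:nu}, the $\nu$-integrals of $b/(1+b^2)$ and $1/(1+b^2)$ are the real and imaginary parts of $\E[D_oa_o]$. This proves \eqref{eq:count}.

\emph{Step 4: removing boundedness.} Call $u$ bad if one of $\deg u$, $|Z_u|$, $1/\Im Z_u$ and $\max_{v\sim u}|g_{v\to u}|$ exceeds $n$. Delete all edges at bad vertices, and give these vertices the potential $\ii$. At every other vertex $u$, replace $Z_u$ by $Z_u+\sum_{v\sim u,\ v\text{ bad}}g_{v\to u}$. The remaining edge marks still satisfy \eqref{eq:cavity}, so \eqref{eq:count} applies to the component of the root.

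Let $\epsilon_n$ be the probability that $o$ or one of its neighbours is bad. Then $\epsilon_n\to0$. In \eqref{eq:count} we have $\epsilon\le\epsilon_n$, and by Lemma \ref{lem:delete} the function $\cN$ has changed by at most $\epsilon_n$. The integrands in $\Lambda$ and in the error term are unchanged outside an event of probability $\epsilon_n$, and are bounded by $\pi(1+\deg o)$. Dominated convergence completes the proof.
\end{proof}

\subsection{\bf Construction of the potential}
In this subsection $\kappa$ is a \emph{step kernel}, that is, it is constant on the products of cells of a finite partition. We discard null cells and identify types in the same cell, so there are finitely many types.

\begin{proposition}[Comparison with a damped equation]\label{prop:key}
There is an absolute constant $K\ge1$ with the following property. Let $\kappa$ be a step kernel and $E\in\R$. Suppose that $m_x\in\C^+$ and $\eta_x>0$ satisfy, for every type $x$,
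\begin{equation}\label{eq:damped}
-\frac1{m_x}=E+\ii\eta_x+(S_\kappa m)_x,\qquad \eta_x\ge K|m_x|\,(S_\kappa|m|^2)_x .
\end{equation}
Then
\[
\Big|\pi\cN_\kappa(E)-\av{\arg m}+\tfrac12\Im\av{m\,S_\kappa m}\Big|\le C\av{\eta|m|}.
\]
\end{proposition}

To prove this, we first solve a modified cavity recursion whose solution is bounded and has mean exactly $m$. We then turn it into an exact solution of \eqref{eq:cavity}. The modification is chosen so that the imaginary part of the resulting potential dominates every error.

\begin{proof}
Put
\[
\beta_x=\eta_x|m_x|,\qquad\theta_x=|m_x|^2(S_\kappa|m|^2)_x .
\]
Since $\eta_x\le\Im(-1/m_x)\le1/|m_x|$, we have
\begin{equation}\label{eq:beta}
K\theta_x\le\beta_x\le1 .
\end{equation}
A vertex used as a subscript of $m$ or $\beta$ stands for its type. We fix $L=1600$. The constants $C$ below do not depend on $K$, which is chosen in Step 3.

\emph{Step 1: removal of heavy edges.} Let $\kappa'(x,y)=\kappa(x,y)\one_{\{|m_xm_y|\le1/L\}}$. By Markov's inequality,
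\begin{equation}\label{eq:heavy}
\|\kappa-\kappa'\|_1\le L^2\av\theta,\qquad |m_x|\,|(S_\kappa m-S_{\kappa'}m)_x|\le L\theta_x .
\end{equation}
Lemma \ref{lem:delete} gives $|\cN_\kappa(E)-\cN_{\kappa'}(E)|\le C\av\theta$. From now on we work on $T=T_{\kappa'}$, where $|m_um_v|\le1/L$ for every edge $uv$.

\emph{Step 2: a regularised reciprocal.} The number $\omega_x=-|m_x|/m_x$ lies in $\C^+$ and has modulus one. For $\xi\in\C$ define
\[
\chi(\xi)=(4|\xi|-1)_+,\qquad\Omega_x(\xi)=\omega_x+\xi+\ii\chi(\xi),\qquad\psi_x(\xi)=\frac{\omega_x}{\Omega_x(\xi)} .
\]
Since $|\omega_x+\ii\chi|\ge\max\{1,\chi\}$, we have $|\Omega_x(\xi)|\ge\max\{1-|\xi|,3|\xi|-1\}\ge1/2$. The function $\Omega_x$ is $5$-Lipschitz. Hence $|\psi_x|\le2$, and $\psi_x$ is $20$-Lipschitz. Moreover,
\begin{equation}\label{eq:psi}
|\Omega_x(\xi)|\le2(1+\chi(\xi)),\qquad\chi(\xi)\le4|\xi|^2,\qquad|\psi_x(\xi)-1+\xi/\omega_x|\le C|\xi|^2 .
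\end{equation}
For the last bound, use $\psi_x(\xi)=(1+\xi/\omega_x)^{-1}$ when $|\xi|\le1/4$, and $|\psi_x|\le2$ otherwise.

\emph{Step 3: the modified recursion.} Let $\mathcal H$ be the set of measurable complex functions $h$ of a rooted typed tree such that, for every type $x$,
\[
\Im h\ge0\ \text{ and }\ |h|\le4|m_x|\quad\prob_x\text{-a.s.},\qquad\E_xh=m_x .
\]
We identify functions that agree almost surely. The set $\mathcal H$ contains $h=m_o$, and is complete for the metric $d(h,\tilde h)=\max_x|m_x|^{-1}(\E_x|h-\tilde h|^2)^{1/2}$.

Let $h\in\mathcal H$. For a tree whose root has type $x$, with subtrees $T_v$ at the children $v$ of the root, put
\begin{equation}\label{eq:xi}
Q=\sum_v|m_xm_v|^2,\qquad\xi=|m_x|\Big(\sum_vh(T_v)-(S_\kappa m)_x\Big)+\ii LQ .
\end{equation}
Up to an additive constant, $\xi$ is a compound Poisson sum. The contribution of the child $v$ has modulus at most
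\begin{equation}\label{eq:jump}
4|m_xm_v|+L|m_xm_v|^2\le5|m_xm_v| .
\end{equation}
Its variance is therefore at most $25\theta_x$. We also have $\E_xQ\le\theta_x$, and $|\E_x\xi|\le2L\theta_x$ by \eqref{eq:heavy}. Set $\gamma_x=\E_x\psi_x(\xi)$. From \eqref{eq:psi} and $\theta_x\le1$ we obtain an absolute constant $C_0$ such that
\begin{equation}\label{eq:moments}
\E_x|\xi|^2\le C_0\theta_x,\qquad|\gamma_x-1|\le C_0\theta_x .
\end{equation}
Take $K=\max\{8C_0,10^5\}$. By \eqref{eq:beta}, $|\gamma_x-1|\le\beta_x/8\le1/8$. Define
\[
\Phi h=m_x\,\psi_x(\xi)/\gamma_x .
\]
Then $\E_x\Phi h=m_x$ and $|\Phi h|\le4|m_x|$. Next, $-|m_x|/\Phi h=\gamma_x\Omega_x(\xi)$, while $\omega_x=|m_x|(E+\ii\eta_x+(S_\kappa m)_x)$ by \eqref{eq:damped}. Consequently
\begin{equation}\label{eq:identity}
|m_x|\Big(-\frac1{\Phi h}-E-\sum_vh(T_v)\Big)=\ii\big(\beta_x+LQ+\chi(\xi)\big)+e,\qquad|e|\le\tfrac14\big(\beta_x+\chi(\xi)\big).
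\end{equation}
Here $e=(\gamma_x-1)\Omega_x(\xi)$, and its bound follows from \eqref{eq:psi}. Imaginary parts in \eqref{eq:identity} show that $\Phi h\in\C^+$. Thus $\Phi$ maps $\mathcal H$ into itself.

Let $\tilde\xi$ and $\tilde\gamma_x$ correspond to a second element $\tilde h\in\mathcal H$. Since $h$ and $\tilde h$ have the same means, $\xi-\tilde\xi$ is a centred compound Poisson sum, and $\E_x|\xi-\tilde\xi|^2\le\theta_x\,d(h,\tilde h)^2$. Furthermore,
\[
\Big|\frac{\psi_x(\xi)}{\gamma_x}-\frac{\psi_x(\tilde\xi)}{\tilde\gamma_x}\Big|\le\tfrac87|\psi_x(\xi)-\psi_x(\tilde\xi)|+2\big(\tfrac87\big)^2|\gamma_x-\tilde\gamma_x| .
\]
It follows that $d(\Phi h,\Phi\tilde h)\le80K^{-1/2}d(h,\tilde h)\le\frac12d(h,\tilde h)$. Let $h\in\mathcal H$ be the fixed point of $\Phi$.

\emph{Step 4: an exact solution of the cavity equations.} For $u\sim v$, let $T_{u\to v}$ be the component of $u$ after the edge $uv$ is removed, rooted at $u$. Put
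\[
h_{u\to v}=h(T_{u\to v}),\qquad a_u=h(T,u).
\]
By \eqref{eq:mecke} and unimodularity, the almost sure properties of $h$, including $h=\Phi h$, hold simultaneously for all these rooted trees. Let $Q_u$ and $\xi_u$ be the quantities \eqref{eq:xi} for $(T,u)$, and set
\[
s_u=\beta_u+LQ_u+\chi(\xi_u)>0 .
\]
The values of $\xi$ for $(T,v)$ and for $T_{v\to u}$ differ by the contribution of the single child $u$. By \eqref{eq:jump} and the Lipschitz bound on $\psi$,
\[
|a_v-h_{v\to u}|\le\tfrac87\cdot20\cdot5\,|m_v|\,|m_um_v|\le115\,|m_v|\,|m_um_v| .
\]

We now recover edge variables from the $a_u$ by the quadratic relation that holds for Green functions on trees; compare \citet{Ao}. For $|p|<1/4$ let $r(p)=2/(1+\sqrt{1+4p})$. Then $1/r=1+pr$, $|r|\le2$ and $|r-1|=|pr^2|\le4|p|$. Since $|a_ua_v|\le16|m_um_v|\le1/100$, we may define
\[
g_{v\to u}=a_v\,r(a_ua_v),\qquad Z_u=-\frac1{a_u}-\sum_{v\sim u}g_{v\to u}.
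\]
The equation for $r$ gives $-1/g_{u\to v}=-1/a_u-g_{v\to u}$, which is \eqref{eq:cavity}. Also $|g_{v\to u}-a_v|\le256|m_v||m_um_v|$, and hence
\begin{equation}\label{eq:gh}
|m_u|\,|g_{v\to u}-h_{v\to u}|\le\tfrac L4|m_um_v|^2 .
\end{equation}
Sum \eqref{eq:gh} over $v\sim u$ and combine it with \eqref{eq:identity} for $(T,u)$. This gives
\begin{equation}\label{eq:Z}
\big|\,|m_u|(Z_u-E)-\ii s_u\big|\le s_u/4 .
\end{equation}
Therefore $Z_u\in\C^+$, $|\Re Z_u-E|\le\Im Z_u$, and $|a_u|\Im Z_u\le5s_u$. To check that $g_{u\to v}\in\C^+$, write
\[
-\frac1{g_{u\to v}}=\Big(-\frac1{a_u}-\sum_{w\sim u}h_{w\to u}\Big)+\sum_{w\sim u,\ w\ne v}h_{w\to u}+(h_{v\to u}-g_{v\to u}).
\]
By \eqref{eq:identity}, \eqref{eq:gh} and $\Im h\ge0$, its imaginary part is at least $3s_u/(4|m_u|)>0$.

The marks do not depend on the position of the root, so the marked tree is unimodular. Proposition \ref{prop:count} applies, and together with \eqref{eq:beta}, \eqref{eq:psi} and \eqref{eq:moments} it yields
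\begin{equation}\label{eq:applied}
|\pi\cN_{\kappa'}(E)-\Lambda|\le C\,\E s_o\le C\av\beta .
\end{equation}

\emph{Step 5: evaluation of $\Lambda$.} We use the inequality $|\arg(1+\zeta)-\Im\zeta|\le C|\zeta|^2$, valid for all $\zeta\ne-1$. First take $\zeta=a_o/m_x-1$ under $\prob_x$. It has mean zero, and $\E_x|\zeta|^2\le C\theta_x$ by \eqref{eq:moments} and the Lipschitz bound. Since $a_o,m_x\in\C^+$, we have $\arg a_o-\arg m_x=\arg(1+\zeta)$. Hence
\[
|\E\arg a_o-\av{\arg m}|\le C\av\theta .
\]
Next take $\zeta=-g_{o\to v}g_{v\to o}$. From $|g_{u\to v}|\le8|m_u|$ and \eqref{eq:gh},
\[
\big|\arg(1-g_{o\to v}g_{v\to o})+\Im(h_{o\to v}h_{v\to o})\big|\le C|m_om_v|^2 .
\]
The sum of the right side over $v\sim o$ has mean at most $C\av\theta$. By \eqref{eq:mecke},
\[
\E\sum_{v\sim o}h_{o\to v}h_{v\to o}=\av{m\,S_{\kappa'}m},
\]
and by \eqref{eq:heavy} this is within $L\av\theta$ of $\av{m\,S_\kappa m}$. Thus $\Lambda$ is within $C\av\theta$ of $\av{\arg m}-\frac12\Im\av{m\,S_\kappa m}$. Step 1 and \eqref{eq:applied} finish the proof.
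\end{proof}

\subsection{\bf Choice of the damping and conclusion}
It remains to solve \eqref{eq:damped} with $\av{\eta|m|}$ small. The operator bound in the next proof and the estimate $\|m\|_2\le2/|E|$ are due to \citet{AEK} for constant $\eta$. Their argument also allows $\eta$ to depend on the type.

\begin{lemma}[A priori bound]\label{lem:apriori}
Let $f$ be a bounded kernel. Suppose that a bounded $\C^+$-valued function $m$ solves $-1/m=E+\ii\eta+S_fm$ for some positive function $\eta$. If $E^2+\delta_f>0$, then
\[
\av{|m|^2S_f|m|^2}\le\av{|m|^2}\le\frac5{E^2+\delta_f}.
\]
\end{lemma}

\begin{proof}
The operator $U\varphi=|m|S_f(|m|\varphi)$ on $L^2(\mu_w)$ has a symmetric non-negative kernel. Imaginary parts in the equation show that the positive function $\varphi_0=\Im m/|m|$ satisfies $U\varphi_0\le\varphi_0$. By the Schur test, $\|U\|\le1$. Testing against $|m|$ gives the first inequality.

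From $(E+\ii\eta)m=-1-mS_fm$ we get $|E||m|\le1+U1$, and so $E^2\av{|m|^2}\le4$. If $f\ge c_j$ on $I_j\times I_j$, testing against $|m|\one_{I_j}$ gives
\[
c_j\av{|m|^2\one_{I_j}}^2\le\av{|m|^2\one_{I_j}} .
\]
Hence $\av{|m|^2}\le\sum_j1/c_j$ for each admissible partition, so $\delta_f\av{|m|^2}\le1$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that, whenever $\lambda'\ge\lambda$ and $E^2+\delta_f>0$,
\begin{equation}\label{eq:cauchy}
|F_\lambda(E)-F_{\lambda'}(E)|\le\frac C{\lambda(E^2+\delta_f)} .
\end{equation}
First let $f$ be a step kernel, and fix $\eta_0>0$. Consider the system
\begin{equation}\label{eq:system}
m_x=-\frac1{E+\ii\eta_x+(S_fm)_x},\qquad\eta_x=\eta_0+\frac K\lambda|m_x|\,(S_f|m|^2)_x .
\end{equation}
After substituting for $\eta$, the right side of the first equation maps the finite-dimensional compact convex set $\{m:\Im m_x\ge0,\ |m_x|\le1/\eta_0\text{ for all }x\}$ continuously into itself, with values in $\C^+$. Brouwer's theorem provides a solution.

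For every $\lambda'\ge\lambda$, the data $\kappa=\lambda'f$, $\sqrt{\lambda'}E$, $m/\sqrt{\lambda'}$ and $\sqrt{\lambda'}\eta$ satisfy \eqref{eq:damped}. Proposition \ref{prop:key} gives
\[
\Big|\pi F_{\lambda'}(E)-\av{\arg m}+\tfrac12\Im\av{m\,S_fm}\Big|\le C\av{\eta|m|}.
\]
Only $F_{\lambda'}(E)$ depends on $\lambda'$ in this inequality. Applying it twice and using Lemma \ref{lem:apriori}, we obtain
\[
|F_\lambda(E)-F_{\lambda'}(E)|\le C\Big(\eta_0\av{|m|}+\frac K\lambda\av{|m|^2S_f|m|^2}\Big)\le\frac{C\eta_0}{\sqrt{E^2+\delta_f}}+\frac C{\lambda(E^2+\delta_f)} .
\]
Letting $\eta_0\downarrow0$ proves \eqref{eq:cauchy} for step kernels.

Now let $f$ be any kernel. Take increasing finite partitions that generate the Borel sets, and let $f_n$ be the average of $f$ over products of cells. Then $f_n\to f$ in $L^1$. If $0<\delta<\delta_f$, we can choose the first partition to be one from the definition of $\delta_f$, so that $\delta_{f_n}\ge\delta$ for all $n$. By Lemma \ref{lem:delete}, replacing $f$ by $f_n$ changes $F_\lambda$ and $F_{\lambda'}$ by at most $\lambda'\|f-f_n\|_1$. Letting $n\to\infty$, and then $\delta\uparrow\delta_f$ if $\delta_f>0$, gives \eqref{eq:cauchy}.

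The measures $\mu_\lambda$ all have second moment $\|f\|_1$, so they are tight. By \eqref{eq:cauchy}, $F_\lambda(E)$ converges for each $E\ne0$. Hence $\mu_\lambda$ has a weak limit $\mu_f$. Letting $\lambda'\to\infty$ in \eqref{eq:cauchy} proves \eqref{eq:main} at the continuity points of $F_f$. Right-continuity extends it to all $E$ with $E^2+\delta_f>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Apply Lemma \ref{lem:apriori} to \eqref{eq:qve}. By Stieltjes inversion, $F_f$ is Lipschitz on $\R$ if $\delta_f>0$, and on each half-line in $\{|E|\ge E_0/2\}$ if $E_0>0$. Fix $\epsilon>0$. By Fact \ref{fact}, with probability tending to one,
\[
F_\lambda(E-\epsilon)-\epsilon\le\ESD(\bA_N)((-\infty,E])\le F_\lambda(E+\epsilon)+\epsilon\quad\text{for all }E .
\]
Use \eqref{eq:main} at $E\pm\epsilon$ and the Lipschitz bound, with $\epsilon$ small enough in terms of $\lambda$, $E_0$ and $\delta_f$.
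\end{proof}

\section{\bf Lower bounds: Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Both parts follow from one estimate on the imaginary axis. There the cavity recursion is convex, so fluctuations of the tree produce a bias of definite sign.

\begin{lemma}[Bias of the Stieltjes transform]\label{lem:bias}
Let $f\le C_f$ and $\lambda C_f\ge1$. Put $t=2\sqrt{C_f}$ and $\phi(E)=t/(E^2+t^2)$. Then
\[
\int\phi\,\dd\mu_\lambda-\int\phi\,\dd\mu_f\ge\frac{\|f\|_1}{6\lambda t^5}.
\]
\end{lemma}

\begin{proof}
A tree is bipartite, so its spectral measure at the root is symmetric. On $T_{\lambda f}$ we therefore have $(\lambda^{-1/2}A-\ii t)^{-1}(o,o)=\ii Y$, with $0<Y\le1/t$ and $\E Y=\int\phi\,\dd\mu_\lambda$. The Schur complement formula reads
\[
Y=\frac1{t+\Sigma},\qquad\Sigma=\frac1\lambda\sum_{v\sim o}Y_v,
\]
where $Y_v$ is the same quantity for the subtree at $v$. Put $y_\lambda(x)=\E_xY$ and $s=\E_x\Sigma=(S_fy_\lambda)_x$. Then $s\le C_f/t=t/4$. Expanding around $s$ gives the exact identity
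\begin{equation}\label{eq:rho}
y_\lambda=\frac1{t+S_fy_\lambda}+\rho_\lambda,\qquad\rho_\lambda(x)=\frac1{(t+s)^2}\,\E_x\frac{(\Sigma-s)^2}{t+\Sigma}.
\end{equation}
In particular $y_\lambda\ge4/(5t)$. The variance of $\Sigma$ under $\prob_x$ is $V=\lambda^{-1}\int f(x,y)\E_y[Y^2]\mu_w(\dd y)$. Writing $d_f=S_f1$, we get
\[
\frac{16}{25}\,\frac{d_f(x)}{\lambda t^2}\le V\le\frac{d_f(x)}{\lambda t^2}.
\]
The third central moment of $\Sigma$ is $\lambda^{-2}\int f(x,y)\E_y[Y^3]\mu_w(\dd y)\le V/(\lambda t)\le Vt/4$. Hence $\E_x[(\Sigma-s)^2(t+\Sigma)]\le3tV/2$, and Cauchy--Schwarz gives $\E_x[(\Sigma-s)^2/(t+\Sigma)]\ge2V/(3t)$. Altogether,
\begin{equation}\label{eq:rhobounds}
\frac{d_f}{4\lambda t^5}\le\rho_\lambda\le\frac{d_f}{\lambda t^5}.
\end{equation}

Let $\lambda'>\lambda$. By \eqref{eq:rho}, $y_\lambda-y_{\lambda'}=\rho_\lambda-\rho_{\lambda'}+e$, where
\[
\|e\|_1\le C_ft^{-2}\|y_\lambda-y_{\lambda'}\|_1\le\tfrac14\big(\av{\rho_\lambda}+\av{\rho_{\lambda'}}+\|e\|_1\big).
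\]
Thus $\av{y_\lambda-y_{\lambda'}}\ge\frac23\av{\rho_\lambda}-\frac43\av{\rho_{\lambda'}}$. Let $\lambda'\to\infty$, and use \eqref{eq:rhobounds} and $\mu_{\lambda'}\Rightarrow\mu_f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Integration by parts in Lemma \ref{lem:bias} gives
\begin{equation}\label{eq:parts}
\int_\R|\phi'(E)|\,|F_\lambda(E)-F_f(E)|\,\dd E\ge\frac{\|f\|_1}{6\lambda t^5}.
\end{equation}
Since $\int|\phi'|=2/t$ and $\sup|\phi'|\le t^{-2}$, part (a) follows.

For (b) we may assume $\lambda E_0^2\ge1$, because the supremum can only increase when $E_0$ decreases. Take $f\equiv M=RE_0^2$, where $R\ge1$ is to be fixed, and $t=2\sqrt M$. The right side of \eqref{eq:parts} equals $1/(96\lambda Mt)$. Since $\delta_f\ge M$, Theorem \ref{thm:main} bounds the contribution of $|E|<E_0$ to the left side by
\[
\frac C{\lambda M}\cdot\frac{2E_0^2}{t^3}=\frac C{2R\lambda Mt}.
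\]
For a large absolute constant $R$, this is at most half of the right side. It follows that
\[
\sup_{|E|\ge E_0}|F_\lambda(E)-F_f(E)|\ge\frac1{384\lambda M}=\frac1{384R\lambda E_0^2}.\qedhere
\]
\end{proof}

\section{\bf Appendix}
A random rooted marked tree is \emph{unimodular} if $\E\sum_v\varphi(T,o,v)=\E\sum_v\varphi(T,v,o)$ for all measurable $\varphi\ge0$. We use the following facts from \citet[Sections 2 and 5]{AL}.
\begin{itemize}
\item It is enough to check this identity for $\varphi$ supported on pairs of neighbours.
\item A property that holds almost surely at the root holds almost surely at every vertex.
\item The essentially bounded random operators on $\ell^2(T)$ that do not depend on the position of the root form a von Neumann algebra. It has the faithful normal tracial state $\tau(H)=\E H(o,o)$.
\end{itemize}
The adjacency operator of a unimodular graph is almost surely essentially self-adjoint on the finitely supported vectors \citep[Proposition 2.2]{Bo}.

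For $T_\kappa$, the Mecke formula for Poisson processes gives
\begin{equation}\label{eq:mecke}
\E\sum_{v\sim o}\varphi(T_{o\to v},T_{v\to o})=\iint\kappa(x,y)\,\E\varphi(T^x,\tilde T^y)\,\mu_w(\dd x)\mu_w(\dd y)
\end{equation}
for non-negative or bounded $\varphi$. Here $T^x$ and $\tilde T^y$ are independent, with laws $\prob_x$ and $\prob_y$. Since $\kappa$ is symmetric, $T_\kappa$ is unimodular.

For a self-adjoint $H$ in the algebra, put $n(H)=\tau(\one_{(-\infty,0]}(H))$. The next two lemmas are standard versions of Sylvester's law of inertia and of the rank inequality; compare \citet{BV}.

\begin{lemma}[Inertia]\label{lem:inertia}
Let $H,H'$ be self-adjoint elements of the algebra. If $V$ is an invertible element, then $n(V^*HV)=n(H)$. If $q$ is a projection in the algebra with $q(H'-H)q\ge0$, then $n(H)\ge n(H')-\tau(1-q)$.
\end{lemma}

\begin{proof}
Projections satisfy $\tau(p\wedge p')\ge\tau(p)+\tau(p')-1$. If $pHp\le0$, then $p\wedge\one_{(0,\infty)}(H)=0$, so $\tau(p)\le n(H)$. Hence $n(H)$ is the largest trace of a projection $p$ with $pHp\le0$.

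If $pV^*HVp\le0$, the range projection $p'$ of $Vp$ satisfies $p'Hp'\le0$, and $\tau(p')=\tau(p)$ by polar decomposition. So $n(H)\ge n(V^*HV)$, and $V^{-1}$ gives the reverse inequality. For the second claim, take $p=q\wedge\one_{(-\infty,0]}(H')$.
\end{proof}

\begin{lemma}[Deleting edges]\label{lem:delete}
Let $T$ be a unimodular marked tree, and delete a set of edges specified by the marks. If $T'$ is the resulting component of the root, then $\sup_E|\cN_T(E)-\cN_{T'}(E)|$ is at most the probability that an edge at $o$ is deleted. Moreover, for any two kernels,
\[
\sup_E|\cN_\kappa(E)-\cN_{\kappa'}(E)|\le\|\kappa-\kappa'\|_1 .
\]
\end{lemma}

\begin{proof}
The tree $T'$ is unimodular, as one sees by restricting $\varphi$ to pairs in the same component. Let $A$ and $A'$ be the adjacency operators before and after deletion, and let $q$ project onto the vertices that lose no edge. Then $q(A-A')q=0$, so Lemma \ref{lem:inertia} proves the first claim when degrees are bounded.

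In general, remove from both graphs the edges at vertices of $T$-degree greater than $k$. As $k\to\infty$, the truncated operators converge on finitely supported vectors. By essential self-adjointness, their spectral measures at the root converge weakly. The inequality passes to the limit at continuity points, and then holds everywhere by right-continuity.

If $\kappa'\le\kappa$, keep each edge of $T_\kappa$ independently with probability $\kappa'/\kappa$, evaluated at the types of its endpoints. The component of the root has the law of $T_{\kappa'}$, and the mean number of deleted edges at $o$ is $\|\kappa-\kappa'\|_1$. For two arbitrary kernels, compare each with $\kappa\wedge\kappa'$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ajanki et~al.(2019)]{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261, 2019.
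\bibitem[Aldous and Lyons(2007)]{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.
\bibitem[Aomoto(1991)]{Ao} K.~Aomoto. Point spectrum on a quasi homogeneous tree. \emph{Pacific J. Math.} 147, 1991.
\bibitem[Arras and Bordenave(2023)]{AB} A.~Arras and C.~Bordenave. Existence of absolutely continuous spectrum for Galton--Watson random trees. \emph{Comm. Math. Phys.} 403, 2023.
\bibitem[Avena et~al.(2023)]{AHM} L.~Avena, R.~S.~Hazra and N.~Malhotra. Limiting spectra of inhomogeneous random graphs. arXiv:2312.02805, 2023.
\bibitem[Banna and Mai(2021)]{BM} M.~Banna and T.~Mai. Berry--Esseen bounds for the multivariate $\mathcal B$-free CLT and operator-valued matrices. arXiv:2105.02044, 2021.
\bibitem[Bercovici and Voiculescu(1993)]{BV} H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 1993.
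\bibitem[Bollob\'as et~al.(2007)]{BJR} B.~Bollob\'as, S.~Janson and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31, 2007.
\bibitem[Bordenave(2017)]{Bo} C.~Bordenave. Spectrum of random graphs. In \emph{Advanced Topics in Random Matrices}, Panor. Synth\`eses 53, Soc. Math. France, 2017.
\bibitem[Bordenave and Lelarge(2010)]{BL} C.~Bordenave and M.~Lelarge. Resolvent of large random graphs. \emph{Random Structures Algorithms} 37, 2010.
\bibitem[Chakrabarty et~al.(2021)]{CHHS} A.~Chakrabarty, R.~S.~Hazra, F.~den Hollander and M.~Sfragara. Spectra of adjacency and Laplacian matrices of inhomogeneous Erd\H{o}s--R\'enyi random graphs. \emph{Random Matrices Theory Appl.} 10, 2021.
\bibitem[Dembo and Montanari(2010)]{DM} A.~Dembo and A.~Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem[Enriquez and M\'enard(2016)]{EM} N.~Enriquez and L.~M\'enard. Spectra of large diluted but bushy random graphs. \emph{Random Structures Algorithms} 49, 2016.
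\bibitem[Erd\H{o}s et~al.(2013)]{EKYY} L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau and J.~Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \emph{Ann. Probab.} 41, 2013.
\bibitem[Erd\H{o}s and Schr\"oder(2018)]{ES} L.~Erd\H{o}s and D.~Schr\"oder. Fluctuations of rectangular Young diagrams of interlacing Wigner eigenvalues. \emph{Int. Math. Res. Not.}, 2018.
\bibitem[Hainzl and de~Panafieu(2024)]{HP} E.-M.~Hainzl and \'E.~de Panafieu. Tree walks and the spectrum of random graphs. arXiv:2405.08347, 2024.
\bibitem[Henheik and Knowles(2026)]{HK} J.~Henheik and A.~Knowles. Bernoulli flow for Erd\H{o}s--R\'enyi graphs. arXiv:2609.15566, 2026.
\bibitem[van~der Hofstad(2024)]{vdH} R.~van der Hofstad. \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press, 2024.
\bibitem[Jung and Lee(2018)]{JL} P.~Jung and J.~Lee. Delocalization and limiting spectral distribution of Erd\H{o}s--R\'enyi graphs with constant expected degree. \emph{Electron. Commun. Probab.} 23, 2018.
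\bibitem[Khorunzhy et~al.(2004)]{KSV} O.~Khorunzhy, M.~Shcherbina and V.~Vengerovsky. Eigenvalue distribution of large weighted random graphs. \emph{J. Math. Phys.} 45, 2004.
\bibitem[Pleijel(1963)]{Pl} \AA.~Pleijel. On a theorem by P.~Malliavin. \emph{Israel J. Math.} 1, 1963.
\bibitem[Rodgers and Bray(1988)]{RB} G.~J.~Rodgers and A.~J.~Bray. Density of states of a sparse random matrix. \emph{Phys. Rev. B} 37, 1988.
\bibitem[Zhu(2020)]{Zhu} Y.~Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. \emph{Random Structures Algorithms} 56, 2020.
\end{thebibliography}
\end{document}
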